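# When Nonidentical Batteries Can Be Discharged Optimally Without a Load Forecast

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $N$ nonidentical, nonideal batteries that share an arbitrary load whose future is unknown. Each battery is a linear system with a completely monotone relaxation kernel and an optional series resistance, a class containing the kinetic, diffusion, and RC-circuit models. The load may be split freely, batteries do not charge one another, and any recharging is uncontrolled. For batteries that start at rest and are not recharged, we prove that a single causal policy maximizes the lifetime for every load if and only if they can be indexed so that the ratio of each impedance to the preceding one is completely monotone. A fixed priority rule is then optimal. Diffusion batteries of a common geometry without series resistance always satisfy this condition, whatever their capacities and diffusion times. For them, it is optimal to draw first on the battery with the slowest diffusion. Keeping all charge levels equal can instead require almost $N$ times the capacity.**

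***Index Terms*—Battery scheduling, causal policies, diffusion model, kinetic battery model, nonideal batteries, optimal control.**

## I. Introduction

Mobile and energy-aware systems increasingly carry several batteries that differ in size, age, or chemistry, together with hardware that sets the current drawn from each [1]. How the load is divided matters, because a battery reaches its cutoff while it still holds charge and recovers when it rests. These effects are commonly described by the kinetic battery model (KBM) [2] or by the more detailed diffusion model of Rakhmatov and Vrudhula [3].

For identical batteries, fast switching reproduces one large battery [4]. Further work has produced switching heuristics such as using the fullest battery [5], numerically optimized current splits [6], schedules for known loads [7], and policies learned from a load distribution [8]. Wang and Cassandras [9] treated identical KBM batteries by optimal control, with a workload whose timing the controller chooses. They used the smallest terminal energy as a proxy for lifetime and showed that terminal energies can be equalized at an optimum whenever this is feasible. They left nonidentical batteries and more elaborate models open. As observed in [8], their analysis also does not cover demand that must be met when it arrives.

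Two other lines of work are close to ours. For heterogeneous stores with power limits but no recovery dynamics, one causal policy is optimal for every demand [10], [11]. For a single input, conditions are known under which it is optimal to apply the largest current that the constraints allow [12], [13], and this "bang-ride" form also arises under diffusion [14]. Neither line determines how to divide a load among batteries with different internal dynamics.

In this paper, we address that question for linear batteries with completely monotone kernels, a freely divisible load, and no transfer of charge between batteries. We introduce an order on batteries and show that, when it ranks all of them, a fixed priority rule performs as well as any schedule that knows the entire load (Theorem 1). When it does not, and the batteries start at rest without recharging, no causal policy has this property (Theorem 2). We then show that diffusion batteries of a common geometry without series resistance are always ranked (Theorem 3). This solves the lifetime problem for any number of Rakhmatov–Vrudhula batteries under any load. For that model, we also quantify what is lost by keeping the charge levels equal (Theorem 4).

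Our tools are the convexity inequality for memory operators [15] and the domination principle and obstacle problem of classical potential theory. Complete monotonicity of a ratio of transforms, which defines our order, appears in probability as Bertoin's criterion for embedding one regenerative set in another [16].

Section II formulates the problem, and Section III establishes three single-battery properties. Section IV contains the main results, and Section V concludes.

## II. Problem Statement

Functions of time vanish for $t<0$, the symbol $*$ denotes convolution, and a hat denotes the Laplace transform. Relations between measurable functions hold almost everywhere. A function $F$ on $(0,\infty)$ is *completely monotone* (CM) if $(-1)^kF^{(k)}\ge0$ for all $k\ge0$. By Bernstein's theorem, this holds exactly when $F$ is the Laplace transform of a nonnegative measure. The class is closed under products, nonnegative mixtures, and pointwise limits [17, Ch. 1].

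Battery $i$ delivers a locally bounded current $u_i$. Its *level*, meaning its available charge or voltage in excess of the cutoff, is

$$r_i=f_i-Z_i*u_i,\qquad Z_i*u_i=R_iu_i+K_i*u_i. \tag{1}$$

We call $\hat Z_i=R_i+\hat K_i$ its impedance and assume the following throughout.

A1) $R_i\ge0$, and $K_i$ is CM, locally integrable on $[0,\infty)$, and not identically zero.

A2) $f_i$ is locally bounded and $f_i=Z_i*\eta_i$ for a nonnegative, locally finite measure $\eta_i$.

The function $f_i$ accounts for the initial state and any uncontrolled recharging. Section IV verifies A2) for the KBM and the diffusion model with nonnegative initial states and recharge currents. No upper limit on the stored charge is imposed. A battery that starts at rest above cutoff and is not recharged has a constant $f_i>0$, which we scale to $f_i\equiv1$.

A *load* is a locally bounded function $d\ge0$. A schedule $u=(u_1,\dots,u_N)$ is *feasible* if

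$$u_i\ge0,\qquad r_i\ge0,\qquad \sum_{i=1}^N u_i\le d. \tag{2}$$

Thus, there are no individual current limits, and a battery at cutoff may keep delivering what its recovery supplies. The problem is to maximize the *lifetime*

$$L(u)=\sup\Big\{t:\ \sum_i u_i=d\ \text{ on }[0,t]\Big\} \tag{3}$$

subject to (1) and (2). A *causal policy* assigns a feasible schedule to each load so that, for every $t$, the schedule on $[0,t]$ depends on the load only through its values on $[0,t]$. The policy is *universally optimal* if, for every load, it maximizes (3) over all feasible schedules, including those chosen with full knowledge of the load.

The transforms $R+\hat K$, with $R\ge0$ and $K$ CM and locally integrable, are the Stieltjes functions. If $F\ne0$ is a Stieltjes function, then so is $1/(sF(s))$, and $1/F$ has a CM derivative [17, Chs. 6 and 7]. This has two consequences. First, there is a nonzero measure $\ell_i=\ell_i^0\delta+\lambda_i(t)\,dt$, with $\ell_i^0\ge0$ and $\lambda_i$ CM, such that $Z_i*\ell_i=1$. Hence, for locally bounded $w$,

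$$\int_0^t w=\big(\ell_i*(Z_i*w)\big)(t). \tag{4}$$

Physically, $\ell_i$ is the current of a rested battery that is held at cutoff. Being CM, $\lambda_i$ is either zero or positive everywhere. Second, the function

$$\frac{\hat K_i}{R_i+\hat K_i}=\frac{1}{1+R_i/\hat K_i} \tag{5}$$

is CM, as it is a CM function composed with a nonnegative function whose derivative is CM [17, Ch. 3].

*Definition 1:* Battery $i$ *precedes* battery $j$, written $i\preceq j$, if $\hat Z_j/\hat Z_i$ is CM. Equivalently, $Z_j=\mu*Z_i$ for a nonnegative measure $\mu$.

This relation is transitive and is unaffected by scaling either impedance. Therefore, the batteries can be indexed so that $1\preceq2\preceq\dots\preceq N$ exactly when every two are comparable.

## III. Optimal Control Properties

This section concerns one battery, so we drop its index. Lemmas 1 and 2 hold both on $[0,\infty)$ and on every finite horizon.

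*Lemma 1:* Let $w$ be locally bounded, let $f$ satisfy A2), possibly with $f=0$, and set $y=f+Z*w$. If $w\ge0$ on $\{y<0\}$, then $y\ge0$.

*Proof:* For a $C^1$ function $g$ with $g(0)=0$, integration by parts gives

$$(\ell*g)'(t)=\ell^0g'(t)+\lambda(t)g(t)+\int_0^t[g(t)-g(t-\sigma)]\,|\lambda'(\sigma)|\,d\sigma. \tag{6}$$

Let $\varphi\ge0$ be a smooth mollifier with compact support in $(0,\infty)$, and put $x=y*\varphi$. Write $x^-=\max(-x,0)$ and $H(x)=(x^-)^2/2$. By convexity, $H(a)-H(b)\le H'(a)(a-b)$. Comparing (6) for $g=H(x)$ and for $g=x$ term by term, we obtain

$$(\ell*H(x))'\le-x^-\,(\ell*x)'.$$

By A2) and $Z*\ell=1$, we have $(\ell*x)'=(\eta+w)*\varphi\ge w*\varphi$. Therefore,

$$(\ell*H(x))(t)\le-\int_0^tx^-\,(w*\varphi).$$

As $\varphi\to\delta$, we have $x\to y$ and $w*\varphi\to w$ locally in $L^2$. It follows that $(\ell*H(y))(t)\le-\int_0^ty^-w\le0$. Since $\ell^0>0$ or $\lambda>0$, this forces $H(y)=0$. ■

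Taking $w=-u$ shows that a current which keeps $r\ge0$ up to some time can always be continued by zero. Next, we construct the control that accepts as much of an offered load as possible.

*Lemma 2:* For each load $d$, exactly one current $u=\mathcal G(d)$ satisfies

$$0\le u\le d,\qquad r\ge0,\qquad (d-u)\,r=0. \tag{7}$$

Its values on $[0,t]$ depend only on those of $d$ and $f$ on $[0,t]$.

*Proof:* Let $u,\tilde u$ be solutions with levels $r,\tilde r$, and set $y=Z*(u-\tilde u)=\tilde r-r$. Where $y<0$, we have $r>0$ and hence $u=d\ge\tilde u$. Lemma 1 gives $y\ge0$. By symmetry $y=0$, and (4) gives $u=\tilde u$. Uniqueness on each horizon implies causality, and reduces existence to finite horizons.

Let $\operatorname{sat}$ denote pointwise projection onto $[0,d(t)]$. For $\epsilon>0$, the equation

$$u=\operatorname{sat}\big((f-K*u)/\epsilon\big) \tag{8}$$

has a solution $u_\epsilon$. Indeed, its right side is a contraction in the norm $\|e^{-st}u\|_\infty$ once $s$ is so large that $\hat K(s)<\epsilon$.

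If $R>0$, take $u=u_R$. Then $u=d$ on $\{r>0\}$ and $u=0$ on $\{r<0\}$. If $R=0$, take a weak-$*$ limit $u$ of $u_\epsilon$ along a sequence $\epsilon\to0$. Then $K*u_\epsilon\to K*u$ pointwise. By (8), $u_\epsilon\to d$ on $\{r>0\}$ and $u_\epsilon\to0$ on $\{r<0\}$, so $u$ has the same two properties. In both cases, Lemma 1 with $w=-u$ gives $r\ge0$. ■

The last lemma shows that past use of a battery reduces its best future reward linearly. It is needed only for Theorem 2.

*Lemma 3:* Let $f\equiv1$, and let $g=Z*\psi$ with $\psi$ locally bounded. There is a locally bounded $q$ such that

$$q\ge0,\qquad Z*q\ge g,\qquad q\,(Z*q-g)=0. \tag{9}$$

Fix such a $q$ and times $0<\tau<T$. For a current $u\ge0$ with $r\ge0$ on $[0,\tau]$, let $V(u)$ be the supremum of $\int_\tau^Tg(T-t)v(t)\,dt$ over continuations $v\ge0$ that keep $r\ge0$. Then

$$V(u)=\int_0^{T-\tau}q-\int_0^\tau\pi u,\qquad \pi(t)=\int_\tau^TK(x-t)\,q(T-x)\,dx. \tag{10}$$

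*Proof:* Write $\psi=\psi^+-\psi^-$. Apply Lemma 2 to the load $\psi^+$, with $Z*\psi^-$ in place of $f$, and call the solution $z$. Then $q=\psi^+-z$ satisfies (9).

For any continuation $v$, expanding $\int_\tau^Tq(T-t)r(t)\,dt$ by Fubini's theorem gives

$$\begin{aligned}\int_\tau^Tg(T-t)v(t)\,dt={}&\int_0^{T-\tau}q-\int_0^\tau\pi u-\int_\tau^Tq(T-t)r(t)\,dt\\&-\int_\tau^T(Z*q-g)(T-t)\,v(t)\,dt.\end{aligned} \tag{11}$$

The last two integrals are nonnegative, which proves "$\le$" in (10).

For the reverse inequality, let $B=\{t\in(\tau,T]:q(T-t)>0\}$. Apply $\mathcal G$ to the load equal to $u$ on $[0,\tau]$, to a constant $M$ on $B$, and to zero elsewhere. By uniqueness, the result agrees with $u$ on $[0,\tau]$. Its continuation $v$ makes the last integral in (11) vanish, by (9). On $B$, we have $0\le r\le1$, and $r>0$ only where $v=M$. By (4), $\int v\le\ell([0,T])$, so that set has measure at most $\ell([0,T])/M$. Hence the integral of $q(T-t)r(t)$ tends to zero as $M\to\infty$. ■

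## IV. Optimal Control Solution

### A. Solution of the Ordered Case

Define the *priority policy* recursively by

$$u_i^*=\mathcal G_i\Big(d-\sum_{j<i}u_j^*\Big),\qquad i=1,\dots,N. \tag{12}$$

A battery above cutoff takes all the load offered to it. A battery at cutoff takes what it can and passes the remainder to the next one. By Lemma 2, this policy is feasible, and it anticipates neither the load nor the recharging.

*Theorem 1:* Suppose $1\preceq2\preceq\dots\preceq N$.

1) For every load, every feasible schedule $v$, and every $t$,

$$\int_0^t\sum_{i=1}^Nu_i^*\ \ge\ \int_0^t\sum_{i=1}^Nv_i. \tag{13}$$

In particular, (12) is universally optimal.

2) Suppose also that all $R_i=0$, all $f_i$ are continuous, and no two $K_i$ are proportional. If $L^*=L(u^*)$ is finite, then every optimal schedule equals $u^*$ on $[0,L^*]$.

*Proof:* Write $Z_i=\mu_i*Z_{i-1}$ with $\mu_i\ge0$ for $i\ge2$. Let $r_i^*$ and $r_i$ be the levels under $u^*$ and $v$. The idea is to pass the total current difference of the first $i$ batteries through the impedance of battery $i$. Set

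$$W_i=\sum_{j\le i}(u_j^*-v_j),\qquad y_i=Z_i*W_i.$$

By (1),

$$y_i=\mu_i*y_{i-1}+r_i-r_i^*, \tag{14}$$

where the first term is absent for $i=1$.

We show by induction that $y_i\ge0$. The first two terms on the right of (14) are nonnegative, so $y_i<0$ implies $r_i^*>0$. At such times, (7) and (12) give $\sum_{j\le i}u_j^*=d$, and thus

$$W_i=d-\sum_{j\le i}v_j\ge0.$$

Lemma 1 with $f=0$ now gives $y_i\ge0$. By (4), $\int_0^tW_N=(\ell_N*y_N)(t)\ge0$, which is (13). If $v$ serves the whole load on $[0,t]$, then (2) and (13) show that $u^*$ does too. This proves 1).

For 2), we first show that $\mu_i$ gives positive mass to every open interval in $(0,\infty)$. For $t>0$,

$$\mu_i([0,t])=(\ell_{i-1}*K_i)(t)=\ell^0_{i-1}K_i(t)+t\int_0^1\lambda_{i-1}(tx)K_i(t(1-x))\,dx.$$

A CM function $F$ extends holomorphically to $\operatorname{Re}t>0$, with $|F(t)|\le F(\operatorname{Re}t)$. The right side is therefore analytic in $t$. It is nondecreasing, and it is not constant, since otherwise $\mu_i$ would be a multiple of $\delta$ and the kernels would be proportional. Hence it is strictly increasing.

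All terms of (14) are now continuous. Moreover, $r_i^*(L^*)=0$ for every $i$, since otherwise (12) would serve the load beyond $L^*$. If $v$ is optimal, then $W_N=0$ and $y_N=0$ on $[0,L^*]$. Whenever $y_i(L^*)=0$ and $i\ge2$, (14) forces $(\mu_i*y_{i-1})(L^*)=0$. Since $y_{i-1}$ is continuous and nonnegative, it then vanishes on all of $[0,L^*]$. Backward induction and (4) give $W_i=0$ on this interval for every $i$. ■

*Remark 1:* Theorem 1 also solves two related problems. With $d\equiv1$, (13) shows that (12) completes any workload $Q$ in minimum time subject to $\sum_iu_i\le1$. With $f_i\equiv1$ and $0\le\rho<1$, a load can be served on $[0,T]$ with every $r_i\ge\rho$ if and only if (12) serves it when each $f_i$ is replaced by $1-\rho$. Thus, the smallest level over the whole interval is maximized by a search over $\rho$. This criterion differs from that of [9], which concerns only the terminal time.

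*Remark 2:* Part 1) extends to a rooted tree in which each node has a battery and a load, and may pass work toward the root. If each child precedes its parent, it is optimal for every node to apply $\mathcal G_i$ to the load it receives, including its own, and pass on the rest. In the proof, $W_i$ becomes the sum over the subtree of $i$, and (14) has one convolution term for each child.

### B. The Unordered Case

We now show that the order in Theorem 1 is necessary for any causal policy to be universally optimal.

*Theorem 2:* Let $f_i\equiv1$ for all $i$. A universally optimal causal policy exists if and only if every two batteries are comparable under $\preceq$.

*Proof:* Sufficiency is Theorem 1. For necessity, suppose that such a policy exists and that batteries 1 and 2 are incomparable. We construct two costs that the policy must minimize simultaneously, and show that it cannot.

*Step 1 (two future rewards):* For a smooth $\varphi\ge0$ with compact support in $(0,\infty)$, let $g=Z_2*\varphi$ and $\psi_i=\ell_i*g'$. Then $\psi_i$ is continuous, $Z_i*\psi_i=g$, and $\psi_2=\varphi$. If $\psi_1\ge0$ for every such $\varphi$, then $\hat\psi_1=\hat\varphi\hat Z_2/\hat Z_1$ is always CM. Letting $\varphi\to\delta$ would give $1\preceq2$. We may therefore fix $\varphi$ so that $\psi_1$ is negative somewhere.

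Let $q_i$ solve (9) for battery $i$ and this $g$, choosing $q_2=\varphi$. Since $q_1\ne\psi_1$, (4) and (9) show that $Z_1*q_1>g$ and $q_1=0$ on a set of positive measure. Pick $T>0$ in this set, and define $\kappa_i=(K_i*q_i)(T)$. Then

$$\kappa_1>g(T)\ge\kappa_2.$$

For $\tau<T$, let $\pi_i$ be given by (10). It is continuous and nondecreasing on $[0,\tau]$. It differs from the continuous function $(K_i*q_i)(T-t)$ by $O(\int_0^\tau K_i)$, so

$$\sup_{[0,\tau]}|\pi_i-\kappa_i|\to0\quad\text{as }\tau\to0. \tag{15}$$

Interchanging batteries 1 and 2 gives $\tilde g,\tilde T,\tilde\pi_i,\tilde\kappa_i$ with the same properties, except that $\tilde\kappa_2>\tilde\kappa_1$.

*Step 2 (the policy minimizes both costs):* Let $\tau<\min(T,\tilde T)$. For weights $\omega=(\omega_i)$, write

$$J_\omega(v)=\sum_i\int_0^\tau\omega_iv_i.$$

Suppose a feasible $v$ fully serves a load $d$ on $[0,\tau]$, and let $u$ be the policy's schedule on that interval. Continue each $v_i$ feasibly to time $T$, and extend $d$ by the sum of these continuations. The policy must serve the extended load up to $T$. By causality, it does so starting with $u$. Consequently,

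$$\sum_iV_i(u_i)\ge\sum_i\int_\tau^Tg(T-t)v_i(t)\,dt.$$

Taking the supremum over each continuation gives $\sum_iV_i(u_i)\ge\sum_iV_i(v_i)$. By (10), $J_\pi(u)\le J_\pi(v)$. The same argument applies to $\tilde\pi$. Thus, among feasible schedules that fully serve $d$ on $[0,\tau]$, the policy minimizes $J_\pi$ and $J_{\tilde\pi}$. It therefore also minimizes $J_{\pi+\epsilon\tilde\pi}$ for every $\epsilon>0$.

*Step 3 (a load for which this is impossible):* Choose $\kappa\in(\kappa_2,\kappa_1)$ different from every $\kappa_i$, and let $A=\{i:\kappa_i<\kappa\}$. Then $2\in A$ and $1\notin A$. By (15), we can fix $\tau,\epsilon,\Delta>0$ so that, on $[0,\tau]$, we have $\tilde\pi_2-\tilde\pi_1\ge\Delta$, and both $\omega=\pi$ and $\omega=\pi+\epsilon\tilde\pi$ satisfy

$$\omega_i<\kappa\ \ (i\in A),\qquad \omega_i>\kappa\ \ (i\notin A).$$

Let $e_i^m=\ell_i*(m\mathbf 1_{[0,1/m]})$ for $i\in A$, and $e_i^m=0$ otherwise. These currents are locally bounded, and $(Z_i*e_i^m)(t)=\min(mt,1)$ for $i\in A$. Hence $e^m$ is feasible and serves the load $d^m=\sum_ie_i^m$. For $i\in A$, the measures $e_i^m\,dt$ converge weakly to $\ell_i$ on $[0,\tau]$ as $m\to\infty$.

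By (4), every feasible $v$ satisfies $\int_0^tv_i\le\ell_i([0,t])$ for all $t$. For $i\in A$, the weight $\kappa-\omega_i$ is positive and nonincreasing. So, if $v$ fully serves $d^m$ on $[0,\tau]$,

$$\begin{aligned}J_\omega(v)&=\kappa\int_0^\tau d^m+\sum_i\int_0^\tau(\omega_i-\kappa)v_i\\&\ge\kappa\int_0^\tau d^m-\sum_{i\in A}\int_{[0,\tau]}(\kappa-\omega_i)\,d\ell_i=J_\omega(e^m)-o(1).\end{aligned}$$

Let $u^m$ be the policy's response to $d^m$. By Step 2, $J_\omega(u^m)=J_\omega(e^m)+o(1)$ for both choices of $\omega$. Subtracting these two relations yields

$$J_{\tilde\pi}(u^m)=J_{\tilde\pi}(e^m)+o(1). \tag{16}$$

Finally, $\lambda_2>0$. Otherwise, $Z_2$ would be the constant $1/\ell_2^0=(Z_1*\ell_1)/\ell_2^0$, giving $1\preceq2$. Fix $\zeta>0$ such that

$$\zeta\le\lambda_2(\tau),\qquad \zeta\Big(R_1+\int_0^\tau K_1\Big)\le1.$$

For $m\ge2/\tau$, we have $e_2^m\ge\zeta$ on $[\tau/2,\tau]$. Moving the current $\zeta$ from battery 2 to the idle battery 1 on this interval preserves feasibility. It lowers $J_{\tilde\pi}(e^m)$ by at least $\Delta\zeta\tau/2$, independently of $m$. Since $u^m$ minimizes $J_{\tilde\pi}$, this contradicts (16). ■

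### C. Solution of the Diffusion Case

Let charge diffuse in a slab, cylinder, or sphere, corresponding to $n=1,2,3$. The *diffusion time* $\theta$ is the squared thickness or radius divided by the diffusion coefficient. After rescaling space, the concentration above cutoff satisfies

$$C_t=C_{xx}+\frac{n-1}{x}C_x,\qquad 0<x<a=\sqrt\theta,$$

$$C_x(0,t)=0,\qquad C_x(a,t)=-\gamma(u-h),\qquad r=C(a,t)-R(u-h). \tag{17}$$

Here $\gamma>0$, the recharge current $h\ge0$ is locally bounded, and $C(\cdot,0)\ge0$ is continuous. The *capacity*, or charge per unit concentration, is $E=a/(n\gamma)$.

The solution of $F''+(n-1)F'/x=sF$ with $F(0)=1$ and $F'(0)=0$ satisfies

$$F_n(x)=\sum_{k\ge0}\frac{(sx^2/4)^k}{k!\,(n/2)_k},\qquad F_n'(x)=\frac{sx}{n}F_{n+2}(x), \tag{18}$$

where $(\cdot)_k$ is the rising factorial. We use the following classical fact [18]. For every integer $n\ge1$,

$$F_n(x)/F_n(a)\ \text{ is CM in }s\quad\text{for }0\le x\le a. \tag{19}$$

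Indeed, this ratio is the Laplace transform of the time that an $n$-dimensional Brownian motion, generated by the Laplacian, takes to travel from radius $x$ to radius $a$.

Transforming (17) gives (1) with $\hat K=\gamma F_n(a)/F_n'(a)$. The standard partial fraction expansion gives

$$K(t)=\frac1E\Big(1+\frac2n\sum_{k\ge1}e^{-j_k^2t/\theta}\Big), \tag{20}$$

where the $j_k$ are the positive zeros of the Bessel function $J_{n/2}$. Thus A1) holds. For $n=1$ and $R=0$, we have $j_k=k\pi$ and recover the model of [3]. Also, $f=Z*(h+\eta_0)$, where

$$\hat\eta_0=\frac{\hat K}{R+\hat K}\cdot\frac{1}{\gamma a^{n-1}}\int_0^ax^{n-1}C(x,0)\frac{F_n(x)}{F_n(a)}\,dx.$$

This is CM by (5) and (19), so A2) holds.

*Theorem 3:* Two batteries of the form (17) satisfy $1\preceq2$ whenever

$$\theta_1\ge\theta_2,\qquad n_1\le n_2,\qquad R_1/\gamma_1\ge R_2/\gamma_2. \tag{21}$$

In particular, for any number of diffusion batteries with a common geometry and no series resistance, priority in order of decreasing diffusion time is universally optimal. If their diffusion times are distinct and the optimal lifetime is finite, no other schedule up to that time attains it.

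*Proof:* Scale the impedances so that $\gamma_1=\gamma_2=1$. Write $n=n_1$, $m=n_2$, $F=F_n$, $G=F_m$, $a=\sqrt{\theta_1}$, and $b=\sqrt{\theta_2}$. Then

$$\Gamma:=\frac{\hat K_2}{\hat K_1}=\frac{F'(a)G(b)}{F(a)G'(b)}.$$

We align the two batteries at their surfaces by setting $\xi=x-(a-b)$. For $a-b<x<a$, the differential equations for $F$ and $G$ give

$$\frac{d}{dx}\Big\{x^{n-1}\big[F'(x)G(\xi)-F(x)G'(\xi)\big]\Big\}=x^{n-1}\Big(\frac{m-1}{\xi}-\frac{n-1}{x}\Big)F(x)G'(\xi).$$

At $x=a-b$, the expression in braces equals $(a-b)^{n-1}F'(a-b)=s\int_0^{a-b}x^{n-1}F(x)\,dx$. Integrating over $(a-b,a)$, dividing by $F(a)G'(b)$, and using (18), we obtain

$$\begin{aligned}a^{n-1}b\,(\Gamma-1)={}&\frac{m}{F_{m+2}(b)}\int_0^{a-b}x^{n-1}\frac{F(x)}{F(a)}\,dx\\&+\int_{a-b}^ax^{n-1}\Big(m-1-(n-1)\frac{\xi}{x}\Big)\frac{F(x)}{F(a)}\,\frac{F_{m+2}(\xi)}{F_{m+2}(b)}\,dx.\end{aligned} \tag{22}$$

The weight in parentheses is nonnegative because $m\ge n$ and $\xi\le x$. Each ratio that depends on $s$ is CM by (19), including $1/F_{m+2}(b)$. Hence $\Gamma-1$ is CM, which settles the case $R_1=R_2=0$.

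If $R_1>0$, let $\varrho=R_2/R_1\le1$. Then

$$\frac{\hat Z_2}{\hat Z_1}=\varrho+(\Gamma-\varrho)\frac{\hat K_1}{R_1+\hat K_1},$$

which is CM by (5). The remaining claims follow from Theorem 1. For a common geometry, kernels (20) with distinct $\theta$ are not proportional, and $f$ is continuous when $R=0$. ■

*Remark 3:* For a common geometry and $R_i=0$, the ranking does not involve the capacities, the initial states, the recharging, or the load. A controller that can hold each battery at its cutoff needs to know only the order of the diffusion times.

### D. The KBM Case

A KBM with possibly unequal wells is

$$\dot r=-cu-\alpha r+\beta b,\qquad \dot b=h+\alpha r-\beta b, \tag{23}$$

where $c,\alpha,\beta>0$ and $r(0),b(0),h\ge0$. It has the form (1) with

$$\hat Z=\frac{c\,(s+\beta)}{s(s+\alpha+\beta)},\qquad c\,\eta=r(0)\delta+\beta e^{-\beta t}*\big(b(0)\delta+h\big),$$

so A1) and A2) hold. The model in [9] has $\alpha=\beta=k$.

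*Corollary 1:* For KBM batteries, $1\preceq2$ if and only if $\alpha_1\ge\alpha_2$ and $\beta_1\le\beta_2$. Hence, for batteries with $\alpha_i=\beta_i=k_i$ that start at rest above cutoff and are not recharged, a universally optimal causal policy exists if and only if all $k_i$ are equal.

*Proof:* Let $p\le P$ be the two numbers $\beta_1$ and $\alpha_2+\beta_2$. Up to a positive factor,

$$\frac{\hat Z_2}{\hat Z_1}=1+\frac{\alpha_1-\alpha_2}{s+P}+\frac{D}{(s+p)(s+P)},\qquad D=(\beta_2-p)(\alpha_1+\beta_1-p).$$

The inverse transform is $\delta$ plus the density $e^{-Pt}\big[\alpha_1-\alpha_2+D\int_0^te^{(P-p)x}dx\big]$. This is nonnegative for all $t$ exactly when $\alpha_1\ge\alpha_2$ and $D\ge0$. Since $p<\alpha_1+\beta_1$, the latter condition means $\beta_2\ge p$, which is equivalent to $\beta_2\ge\beta_1$. The last claim follows from Theorem 2. ■

The two standard models therefore differ qualitatively. With unequal recovery rates, a load forecast can extend the lifetime of equal-well KBM batteries. It never extends that of Rakhmatov–Vrudhula batteries.

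### E. Comparison With Equalization

Consider Rakhmatov–Vrudhula batteries with $f_i\equiv1$, so that

$$1/\hat K_i=E_i\,s\,\Phi(s\theta_i),\qquad \Phi(x)=\frac{\tanh\sqrt x}{\sqrt x}.$$

By (20), $E_iK_i-1$ is nonnegative and has integral $\theta_i/3$.

Define $K_e$ by $1/\hat K_e=\sum_i1/\hat K_i$. By the facts in Section II, $K_e$ is CM and $K_e*\sum_i\ell_i=1$. If a schedule serves $d$ with all levels equal to $1-y$, then (4) forces $y=K_e*d$. For nondecreasing $d$, this *equalizing schedule* exists, because $y$ is nondecreasing and we may take $u_i=\ell_i*y'\ge0$. It serves the load until $y$ reaches 1, at a time that we denote by $L_e$.

*Theorem 4:* Consider $N\ge2$ Rakhmatov–Vrudhula batteries with $f_i\equiv1$.

1) Fix the batteries, and let $E=\sum_iE_i$. Under a constant load $I\to0$,

$$L^*=\frac EI-\frac13\min_i\theta_i+o(1),\qquad L_e=\frac EI-\frac13\sum_i\frac{E_i}{E}\theta_i+o(1). \tag{24}$$

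2) For every $\epsilon>0$, there are $N$ such batteries and a nondecreasing load on an interval $[0,T]$ that the priority policy serves, but that equalization serves only if all capacities are multiplied by a common factor of at least $N-\epsilon$.

*Proof:* For 1), let $\bar\theta=\sum_iE_i\theta_i/E$. Expansion at $s=0$ gives $\hat K_e=1/(Es)+\bar\theta/(3E)+O(s)$. Thus, $K_e$ decreases to $1/E$ and $\int_0^\infty(EK_e-1)=\bar\theta/3$. The formula for $L_e$ follows from $I\int_0^{L_e}K_e=1$.

Index the batteries by decreasing $\theta_i$. By (20), $E_NK_N\le E_iK_i$, so

$$I\int_0^{L^*}E_NK_N\le\sum_iE_i(K_i*u_i^*)(L^*)\le E.$$

Since $L^*\ge L_e\to\infty$, this gives the upper bound on $L^*$ in (24).

For the lower bound, let $K_S$ be the analog of $K_e$ for the first $N-1$ batteries. Set $y(t)=\min(1,I\int_0^tK_S)$, and let $T_1$ be the time at which $y$ reaches 1. The currents $u_i=\ell_i*y'$, $i<N$, keep their levels nonnegative. Their sum is at most $I$, with equality up to $T_1$. Assign the remainder $u_N\le I$ to battery $N$. Because

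$$E_N(K_N*u_N)(t)\le\int_0^tu_N+I\theta_N/3,$$

the schedule is feasible up to the time $T$ at which $\int_0^Tu_N=E_N-I\theta_N/3$. This time satisfies $T-T_1\ge E_N/I-\theta_N/3$.

The measure $\ell_i$ has mass $E_i$ and density $(2E_i/\theta_i)\sum_{k\ge1}e^{-(k-1/2)^2\pi^2t/\theta_i}$, which decays exponentially. Hence, for $i<N$,

$$\int_0^Tu_i=(\ell_i*y)(T)\ge\ell_i([0,T-T_1])=E_i-o(I).$$

Summing over all batteries gives $IT\ge E-I\theta_N/3-o(I)$. Theorem 3 gives $L^*\ge T$, which proves 1).

For 2), take $M$ large, label the batteries by increasing diffusion time, and set

$$E_j=M^j,\qquad\theta_j=M^{4j},\qquad t_j=M\theta_j,\qquad T=t_N.$$

Let $\nu=(1+1/(3M))^{-1}$, $v_j=\nu(E_j/t_j)\mathbf 1_{[T-t_j,T]}$, and $d=\sum_jv_j$. Then $K_j*v_j\le\nu(t_j+\theta_j/3)/t_j=1$. Thus $v$ serves $d$, and by Theorem 3 so does the priority policy.

The function $t\mapsto E_jK_e(t_jt)$ has Laplace transform

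$$\Big(s\sum_iM^{i-j}\,\Phi\big(sM^{4(i-j)-1}\big)\Big)^{-1}.$$

As $M\to\infty$, the term $i=j$ of the sum tends to 1. All other terms tend to zero, since $\Phi(x)\le\min(1,x^{-1/2})$. The transform therefore tends to $1/s$, and the continuity theorem for Laplace transforms gives $(E_j/t_j)\int_0^{t_j}K_e\to1$. Consequently,

$$(K_e*d)(T)=\nu\sum_j\frac{E_j}{t_j}\int_0^{t_j}K_e\ \longrightarrow\ N.$$

Multiplying all capacities by a common factor divides $K_e$ by that factor, which proves 2). ■

*Remark 4:* By (24), under light loads the optimally controlled system loses only the running time that its fastest-diffusing battery would lose alone. Equalization loses the capacity-weighted average. Part 2) is a worst case and uses widely separated parameters.

## V. Conclusion

For linear batteries with completely monotone kernels that start at rest and are not recharged, we have determined exactly when a causal policy can match full knowledge of the load. Whenever one can, a fixed priority rule does so, and that rule remains optimal for all initial states and uncontrolled recharging covered by A2). Diffusion batteries of a common geometry without series resistance always fall in this case. For them, the battery with the slowest diffusion should be brought to cutoff first, with the faster ones supplying what it cannot.

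The results assume a freely divisible load. They do not cover individual current limits, switching costs, transfer of charge between batteries, or the controlled recharging with a storage ceiling considered in [9]. Whether priority rules remain optimal under any of these features is open.
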